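\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\id}{\mathrm{Id}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Envelope Functions: Sharp Oracle Complexity\\ under Matrix Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giselsson and F\"alt showed that the envelope function of a splitting method with one affine operator has curvature between two commuting matrices $M$ and $L$. We determine how many evaluations it takes to minimize a convex function with such bounds. The answer is an explicit function of the eigenvalues, valid up to absolute constants in every dimension and at every accuracy. One deterministic first-order method attains it without knowing $L$. If the two bounds differ by a factor of at least $10^4$ in the direction where $L$ is largest, no randomized method does better, even if it sees the function in a neighborhood of each query point. Only evaluations are counted, not arithmetic.

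We also treat indefinite envelopes whose affine operator is a contraction. There, we prove upper and lower bounds that differ by the square root of an index of indefiniteness. They have the same order whenever the spectrum stays away from one of the points $\pm1$.
\end{abstract}

\section{Introduction}

Forward-backward splitting, Douglas-Rachford splitting, and generalized alternating projections all look for a fixed-point of a composition $S_2S_1$ of nonexpansive gradient mappings. Building on \cite{FBE,DRE}, Giselsson and F\"alt \cite{GF} attached an envelope function to such a composition. When $S_1=P(\cdot)+q$ is affine, evaluating the envelope and its gradient takes one evaluation of $S_2$ and its potential. When $P$ is positive definite, the envelope is convex and its minimizers are the fixed-points.

The main theorem of \cite{GF} bounds the curvature of the envelope from below and above by two matrices $M$ and $L$, which are polynomials in $P$. The authors point out that scalar constants lose the shape of these bounds. They also expect that the envelope can be minimized more efficiently than by the averaged iteration, but leave open which method is best. We ask what the best possible method achieves for a given pair $M,L$.

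To state the answer, let $h(A)$ be the largest $k$ such that the matrix $A$ has $k$ eigenvalues that are at least $k^2$. Suppose that some minimizer lies within distance $R$ of the origin. We show that, for commuting $M$ and $L$ that are not too close to each other, the number of evaluations needed for accuracy $\epsilon$ is, up to absolute constants,
\begin{align}
\cN=\int_\epsilon^\infty h\Big(2\big(M+tR^{-2}\id\big)^{-1}L\Big)\,\frac{dt}{t}.
\label{eq:N}
\end{align}
For instance, consider a positive definite quadratic with Hessian $H$ plus an arbitrary convex function that is accessed through its proximal operator with step $\gamma<1/\|H\|$. On ill-conditioned problems, each digit of accuracy asymptotically costs $\Theta(h((\gamma H)^{-1}))$ proximal evaluations. The lower bound covers all methods that use local information, and hence the Newton, quasi-Newton, and nonlinear conjugate gradient methods suggested in \cite{GF}.

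For scalar $M$ and $L$, the classical results are the accelerated rates in high dimension and the rate of the center of gravity method in low dimension \cite{NY,Nesterov}. See \cite{AllDim} for recent work across all dimensions; we claim no novelty for scalar bounds. For quadratic functions, the benefit of a favorable spectrum is well understood \cite{AL}. The bounds in \cite{Liu} depend on the whole spectrum, but their extension beyond quadratics needs a Lipschitz continuous Hessian. Polynomial preconditioners for a known curvature matrix are studied in \cite{DR}. Problems with a known low-dimensional block are treated by combining cutting planes with accelerated methods in \cite{GAG,FG}. The closest work in technique is \cite{MBGM}, which couples a localization method with descent steps and obtains rates on $\ell_p$ balls that are optimal up to logarithmic factors; see also \cite{Loginov}. We know of no published result that determines the complexity for a general spectrum.

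Several of our ingredients are borrowed. That a large gradient gives descent while a small gradient gives a deep cut is the principle behind \cite{AO,MBGM}. Centers of localization sets are combined with acceleration in \cite{BL}, and phases governed by a certified gap come from level methods \cite{LNN}. Our hard functions combine the smoothing approach of \cite{GN} with nested random cubes as in \cite{NY,BGP}. The upper bound rests on a Gaussian measure of the localization cone, which we estimate through the length of the path traced by the gradients and carry from one phase to the next without logarithmic loss. The lower bound uses random offsets to prevent the smoothing from revealing many hidden signs at once, and it lets the active coordinates change from one scale to the next.

In summary, we give i) a method with complexity $O(1+\cN)$ for all valid $L$ simultaneously, ii) a matching lower bound for commuting $M$ and $L$, iii) the resulting complexity of convex envelopes, and iv) a method for indefinite $P$ with $\|P\|<1$. The last method is shown to be optimal only when the index of indefiniteness in Section~\ref{sec:indef} is bounded. All our methods use exact barycenters and exact minimizers of known models, and we make no claim about their arithmetic cost.

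\section{Preliminaries}

\subsection{Notation}

We write $\|x\|_A^2=\langle Ax,x\rangle$ and use $\preceq$ for the semidefinite order. Real eigenvalues are ordered as $\lambda_1(A)\geq\lambda_2(A)\geq\cdots$, with $\lambda_k(A)=0$ if $k$ exceeds the dimension. We let $\log_+t=\log\max(t,1)$. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change between occurrences. For a matrix with nonnegative eigenvalues, let
\begin{align*}
h(A):=\#\{k\geq1:\lambda_k(A)\geq k^2\}.
\end{align*}
For all integers $r\geq0$ and $b\geq1$, we have
\begin{align}
h(A)\leq r+\sqrt{\lambda_{r+1}(A)},\qquad h(b^2A)\leq b\,(h(A)+1).
\label{eq:h}
\end{align}
The first inequality holds since $h(A)>r$ implies $h(A)^2\leq\lambda_{r+1}(A)$. For the second, $k=h(A)+1$ satisfies $\lambda_{bk}(b^2A)\leq b^2\lambda_k(A)<(bk)^2$.

\subsection{Background}

\subsubsection{Function Classes}

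\begin{definition}[Matrix curvature bounds]
Let $0\preceq M\preceq L$, $L\succ0$, and $R>0$. The class $\cF(M,L,R)$ consists of the differentiable functions $f:\reals^n\to\reals$ that have a minimizer of norm at most $R$ and satisfy
\begin{align}
\tfrac12\|x-y\|_M^2\leq f(x)-f(y)-\langle\nabla f(y),x-y\rangle\leq\tfrac12\|x-y\|_L^2
\label{eq:bounds}
\end{align}
for all $x,y$. The minimum value is $f^\star$, and $x$ is an $\epsilon$-minimizer if $f(x)-f^\star\leq\epsilon$.
\end{definition}
By \cite[Theorem~2.1.5]{Nesterov}, applied in the inner product given by $L$, these functions satisfy
\begin{align}
\tfrac12\|\nabla f(x)-\nabla f(y)\|_{L^{-1}}^2\leq f(x)-f(y)-\langle\nabla f(y),x-y\rangle.
\label{eq:coco}
\end{align}

\begin{definition}[Evaluations]
An \emph{evaluation} at $x$ returns $f(x)$ and $\nabla f(x)$. A \emph{local evaluation} returns the germ of $f$ at $x$. A method chooses its query points adaptively and may output any point. All other computations are free.
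\end{definition}

\subsubsection{Envelope Functions}

Let $S_1x=Px+q$, where $P$ is symmetric and $\|P\|\leq1$. Let $S_2=\nabla f_2$ be $\alpha$-averaged and let $-S_2$ be $\beta$-averaged, with $\alpha,\beta\in(0,1]$. Put $\delta_\alpha=2\alpha-1$ and $\delta_\beta=2\beta-1$. By \cite[Appendix~C]{GF}, the assumption on $S_2$ is equivalent to
\begin{align}
-\tfrac{\delta_\alpha}{2}\|x-y\|^2\leq f_2(x)-f_2(y)-\langle\nabla f_2(y),x-y\rangle\leq\tfrac{\delta_\beta}{2}\|x-y\|^2.
\label{eq:f2}
\end{align}
The envelope is $F(x)=\tfrac12\langle Px,x\rangle-f_2(Px+q)$, with gradient $P(x-S_2S_1x)$. By \cite[Theorem~3.1]{GF}, it satisfies \eqref{eq:bounds} with
\begin{align}
M=P-\delta_\beta P^2,\qquad L=P+\delta_\alpha P^2.
\label{eq:ML}
\end{align}

\subsubsection{Gaussian Measures}

We use four standard facts.
\begin{enumerate}[(G1)]
\item For a log-concave probability density, every closed halfspace that contains the barycenter has probability at least $1/e$ \cite[Lemma~5.12]{LV}.
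\item Centered jointly Gaussian variables satisfy $\prob(|X_i|\leq t_i\text{ for all }i)\geq\prod_i\prob(|X_i|\leq t_i)$ \cite{Sidak}.
\item If $Y\sim N(0,\Sigma)$ with $\Sigma\succ0$ and $E=-E$, then $\prob(Y\in d+E)\geq\exp(-\tfrac12\|d\|_{\Sigma^{-1}}^2)\prob(Y\in E)$.
\item If $0\prec\tilde\Sigma\preceq\Sigma$, then $N(0,\Sigma)\geq(\det\tilde\Sigma/\det\Sigma)^{1/2}N(0,\tilde\Sigma)$ as measures.
\end{enumerate}
The last two follow by comparing densities, using Jensen's inequality for (G3).

\section{Complexity of Convex Envelope Functions}

Let $B(t):=2(M+tR^{-2}\id)^{-1}L$, so that the quantity in \eqref{eq:N} is $\cN=\int_\epsilon^\infty h(B(t))\,dt/t$. By the minimax principle for generalized eigenvalues,
\begin{align}
\tfrac{t}{t'}\lambda_k(B(t))\leq\lambda_k(B(t'))\leq\lambda_k(B(t))\qquad\text{for }t\leq t'.
\label{eq:mono}
\end{align}
Moreover, $h(B(t))\geq1$ for $t\leq\|L\|R^2$, and $h(B(t))=0$ for $t>2\|L\|R^2$.

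\begin{theorem}
There is a deterministic method, which is given only $M$ and $R$, with the following property. For every $L$, every $f\in\cF(M,L,R)$, and every $\epsilon>0$, it finds and certifies an $\epsilon$-minimizer within $C(1+\cN)$ evaluations.
\label{thm:upper}
\end{theorem}

\begin{theorem}
Suppose that $M$ and $L$ commute, and that $\langle Me,e\rangle\leq10^{-4}\|L\|$ for some unit vector $e$ with $Le=\|L\|e$. If a randomized method uses at most $N$ local evaluations and, for every $f\in\cF(M,L,R)$, outputs an $\epsilon$-minimizer with probability at least $3/4$, then $N\geq c\,\cN-C$.
\label{thm:lower}
\end{theorem}

Some separation between $M$ and $L$ is necessary, since one evaluation suffices if $M=L$. Theorem~\ref{thm:lower} is proven in Appendix~\ref{app:lower}. Theorem~\ref{thm:upper} is proven in the next two subsections.

\subsection{A Localization Scheme}

For a polyhedron $K\subseteq\reals^n$, define the convex cone $\hat K=\{(sx,s):x\in K,\ s>0\}$. The scheme runs in phases $j=0,1,\ldots$. Phase $j$ has a scale $\Gamma_j=(3/4)^j\Gamma_0$, a point $c_j$, and a matrix $A_j\succ0$. Let $\nu_j$ be the law of
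\begin{align*}
\big(Sc_j+A_j^{-1/2}Z,\ S\big),\qquad(Z,S)\sim N(0,\id_{n+1}).
\end{align*}
The \emph{center} of $K$ in phase $j$ is $z=\bar\xi/\bar s$, where $(\bar\xi,\bar s)$ is the barycenter of $\nu_j$ restricted to $\hat K$.

Initially $K=\reals^n$. A \emph{cut} with normal $a$ adds the inequality $\langle a,x-z\rangle\leq0$ to $K$, where $z$ is the current center. When phase $j$ ends, the right-hand sides of its cuts are raised from $0$ to $\Gamma_j$ and are never changed again.

\begin{assumption}
A finite run has phases $0,\ldots,J$, of which the last may be incomplete. There are points $u_j$, numbers $\ell_j$, and a matrix $L\succ0$ such that:
\begin{enumerate}[(i)]
\item $\|u_j-c_j\|_{A_j}\leq3$. For $j<J$, also $\|u_j-c_{j+1}\|_{A_j}\leq3$ and $A_j\preceq A_{j+1}\preceq2A_j$.
\item Each cut $(a,z)$ of phase $i$ has a \emph{margin} $m\geq\Gamma_i/8$ such that $\langle a,z-u_i\rangle\geq m$, and $\langle a,z-u_j\rangle\geq m-\Gamma_i$ for $j>i$.
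\item The vectors $a/m$ of phase $i$ lie in the convex hull of a closed polygonal curve through $0$ whose length in $\|\cdot\|_{L^{-1}}$ is at most $\ell_i$.
\end{enumerate}
\label{ass:loc}
\end{assumption}

By (ii), all normals are nonzero and $u_J$ is interior to $K$, so the next center is well defined.

\begin{proposition}
Suppose that Assumption~\ref{ass:loc} holds. Let $\tau_j>0$, and let $r_j$ be the number of eigenvalues of $A_j^{-1}L$ that exceed $\tau_j$. Then the total number of cuts is at most
\begin{align*}
C\sum_{j=0}^J\Big(1+r_j+\sum_{i\leq j}(\tau_j\ell_i^2)^{1/3}\Big)+C\sum_k\log_+\frac{\lambda_k(A_J^{-1}L)}{\tau_J}.
\end{align*}
\label{prp:loc}
\end{proposition}

The proof is in Appendix~\ref{app:loc}. The sizes of the large eigenvalues enter only once, and not once per phase. This is what makes Theorem~\ref{thm:upper} sharp.

Both of our methods use a step parameter $\theta$. It equals $\tfrac12$ at the start of a phase, is halved at a cut, and is replaced by $\min(2\theta,\tfrac12)$ at a step that we call a \emph{move}. In sums over steps, $\theta$ is the value before the update.

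\begin{lemma}
Suppose that a phase has $T$ cuts and that $\sum_{\rm moves}\theta\leq4k$ with $k\geq1$. Then it has at most $T+8k$ moves, and $\sum_{\rm cuts}\sqrt\theta\leq3\sqrt{kT}$.
\label{lem:theta}
\end{lemma}
\begin{proof}
At most $8k$ moves have $\theta=\tfrac12$. The others double $\theta$, so there are at most $T$ of them. A cut lowers $\theta$ by $\theta/2$ and a move raises it by at most $\theta$. Hence $\sum_{\rm cuts}\theta\leq1+8k\leq9k$, and the Cauchy-Schwarz inequality gives the claim.
\end{proof}

\subsection{An Optimal Method}

An evaluation at $y$ gives the minorant $\pi_y(x)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_M^2$ of $f$. The \emph{model} is the maximum of the minorants found so far. Let $u$ be a minimizer of the model over $\{\|x\|\leq R\}$, and let $\underline f\leq f^\star$ be its minimum value. The method keeps a point $x$, and the \emph{gap} is $f(x)-\underline f$.

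Start by evaluating at $x=0$. Let $\Gamma_0$ be the resulting gap, and stop if it is zero. In phase $j$, write $\Gamma=\Gamma_j$, let $c_j$ be the value of $u$ at the start of the phase, and let $A_j=M/\Gamma+R^{-2}\id$. While the gap exceeds $\tfrac34\Gamma$, repeat the following steps.
\begin{enumerate}
\item Let $z$ be the center of $K$. Evaluate at $y=x+\theta(z-x)$, update the model, and let
\begin{align*}
a=\nabla f(y),\qquad\delta=f(x)-f(y),\qquad D=\delta+\langle a,y-x\rangle\geq0.
\end{align*}
\item If $4\delta\geq\theta\Gamma+D$, make a move: set $x:=y$.
\item Otherwise, if the gap still exceeds $\tfrac34\Gamma$, make a cut with normal $a$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The gap never increases, and it is at most $\Gamma_j$ throughout phase $j$. Also, $\Gamma_0\leq R\|\nabla f(0)\|\leq\|L\|R^2$. It suffices to bound the number of evaluations in an arbitrary finite part of the run that ends in a phase $J$ with $\Gamma_J>\epsilon$. Let $T_j$ be the number of cuts in phase $j$. Let $u_j$ be the value of $u$ at the last of these cuts, or $c_j$ if there is none. We verify Assumption~\ref{ass:loc}.

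\emph{Part (i).} Let $u$ and $u'$ be an earlier and a later model minimizer in phase $j$. The model increases with time, and it remains convex after subtracting $\tfrac12\|\cdot\|_M^2$. Hence $\tfrac12\|u'-u\|_M^2$ is at most the increase in $\underline f$, which is at most $\Gamma_j$. Since $\|u'-u\|\leq2R$, we get $\|u'-u\|_{A_j}^2\leq6$. The bounds on $A_{j+1}$ are immediate.

\emph{Part (ii).} Consider a cut in phase $i$, write $\Gamma=\Gamma_i$, and let $l=f(y)+\langle a,\cdot-y\rangle\leq\pi_y$. Since $4\delta<\theta\Gamma+D$ and $\theta\leq\tfrac12$,
\begin{align*}
l(z)=f(x)-\frac{\delta}{\theta}+\frac{1-\theta}{\theta}D\geq f(x)-\frac\Gamma4+\frac{D}{4\theta}.
\end{align*}
The gap exceeds $\tfrac34\Gamma$ at the last cut of the phase, so $l(u_i)\leq f(x)-\tfrac34\Gamma$. For $j>i$, we have $l(u_j)\leq f^\star\leq f(x)$. Thus (ii) holds with $m=\tfrac14(\Gamma+D/\theta)$.

\emph{Part (iii).} The values of $\delta$ at the moves of phase $i$ sum to at most $\Gamma$. Therefore $\sum_{\rm moves}\theta\leq4$ and $\sum_{\rm moves}D\leq4\Gamma$. By Lemma~\ref{lem:theta}, the phase has at most $T_i+8$ moves and at most $2T_i+9$ evaluations.

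Let $\ell_i=0$ if $T_i=0$. Otherwise, since $m\geq\Gamma/4$, each vector $a/m$ lies in the convex hull of $0$, $8\nabla f(x)/\Gamma$, and $2(a-\nabla f(x))/m$. Let the curve go from $0$ through the successive vectors $8\nabla f(x)/\Gamma$ and back to $0$, and then make a round trip to each vector $2(a-\nabla f(x))/m$. By \eqref{eq:coco},
\begin{align*}
\|\nabla f(x)\|_{L^{-1}}^2\leq2\Gamma,\qquad\|a-\nabla f(x)\|_{L^{-1}}^2\leq2D
\end{align*}
at every step. Using $m\geq\tfrac12\sqrt{\Gamma D/\theta}$ and Lemma~\ref{lem:theta}, the length is at most
\begin{align*}
\frac8\Gamma\Big(2\sqrt{2\Gamma}+\sum_{\rm moves}\sqrt{2D}\Big)+\sum_{\rm cuts}8\sqrt{2\theta/\Gamma}\leq C\sqrt{T_i/\Gamma_i}=:\ell_i.
\end{align*}

\emph{Counting.} Let $T=\sum_jT_j$, $h_j=h(B(\Gamma_j))\geq1$, and $\tau_j=\tfrac12\Gamma_j(h_j+1)^2$. Since $A_j^{-1}L=\tfrac12\Gamma_jB(\Gamma_j)$, we have $r_j\leq h_j$. H\"older's inequality, applied for each fixed value of $j-i$, gives
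\begin{align*}
\sum_j\sum_{i\leq j}(\tau_j\ell_i^2)^{1/3}\leq C\sum_j\sum_{i\leq j}(\tfrac34)^{(j-i)/3}h_j^{2/3}T_i^{1/3}\leq C\Big(\sum_jh_j\Big)^{2/3}T^{1/3}.
\end{align*}
Proposition~\ref{prp:loc}, Young's inequality, and \eqref{eq:mono} now imply
\begin{align*}
T\leq C\sum_{j=0}^Jh_j+C\sum_{k\leq h_J}\log_+\frac{\lambda_k(B(\epsilon))}{k^2}.
\end{align*}
By \eqref{eq:mono}, the index $k$ is counted in $h(B(t))$ whenever $1\leq t/\epsilon\leq\lambda_k(B(\epsilon))/k^2$. So the second sum is at most $\cN$. By \eqref{eq:h} and \eqref{eq:mono}, $h_j\leq2h(B(t))+2$ for $t\in[\Gamma_j,\tfrac43\Gamma_j]$. So the first sum is at most $C(\cN+J+1)$. Finally, $J\leq C\log(\|L\|R^2/\epsilon)\leq C\cN$. The number of evaluations is therefore at most $1+2T+9(J+1)\leq C(1+\cN)$.
\end{proof}

\subsection{Relation to Envelope Functions}

\begin{corollary}
Fix $0\prec P\preceq\id$, $q$, $\alpha$, and $\beta$, and define $M,L$ by \eqref{eq:ML}. Consider all $f_2$ that satisfy \eqref{eq:f2} and for which $S_2S_1$ has a fixed-point of norm at most $R$. Then $C(1+\cN)$ evaluations of $f_2$ suffice to find an $\epsilon$-minimizer of the envelope. If $M$ and $L$ satisfy the hypothesis of Theorem~\ref{thm:lower}, then $c\,\cN-C$ local evaluations of $f_2$ are necessary for success probability $3/4$.
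\label{cor:env}
\end{corollary}
\begin{proof}
We have $0\preceq M\preceq L$ and $L\succ0$, and the minimizers of $F$ are the fixed-points. So $F\in\cF(M,L,R)$. Conversely, given $F\in\cF(M,L,R)$, define $f_2$ by $f_2(Px+q)=\tfrac12\langle Px,x\rangle-F(x)$. Substitution in \eqref{eq:bounds} gives \eqref{eq:f2}. Thus the envelopes form exactly the class $\cF(M,L,R)$, and (local) evaluations of $F$ and $f_2$ determine each other.
\end{proof}

\section{Special Cases}

\subsection{A Scalar Lower Bound}

If $M=\mu\id$, the integral in \eqref{eq:N} can be computed one index at a time:
\begin{align*}
\cN=\sum_{k=1}^n\log_+\Big(\frac{R^2}{\epsilon}\Big(\frac{2\lambda_k(L)}{k^2}-\mu\Big)\Big).
\end{align*}
This is the complexity whenever $0\leq\mu\leq10^{-4}\|L\|$.

Let $\mu=0$. For $L=\lambda\id$, the formula interpolates between the accelerated rate $\sqrt{\lambda R^2/\epsilon}$ and the cutting plane rate $n\log(1/\epsilon)$. For $\lambda_k(L)=k^{-p}$ with $p\geq0$ and large enough dimension, the complexity has order $(R^2/\epsilon)^{1/(p+2)}$, with constants that depend on $p$. Since $\lambda_k(L)\leq{\rm tr}(L)/k$, we always have $\cN\leq C({\rm tr}(L)R^2/\epsilon)^{1/3}$. The same method attains all these rates, given only $R$.

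\subsection{Forward-Backward and Douglas-Rachford Splitting}

Consider minimizing the sum of a quadratic with Hessian $H\succ0$ and a proper closed convex function, and let $\gamma<1/\|H\|$. The forward-backward envelope has $P=\id-\gamma H$, $\delta_\alpha=0$, and $\delta_\beta=1$. The Douglas-Rachford envelope has $P=(\id-\gamma H)(\id+\gamma H)^{-1}$ and $\delta_\alpha=\delta_\beta=1$. In both cases, every $f_2$ that satisfies \eqref{eq:f2} arises from some convex function, and
\begin{align*}
M^{-1}L=(\gamma H)^{-1}.
\end{align*}
For small $t$, the eigenvalues of $B(t)$ lie between those of $M^{-1}L$ and $2M^{-1}L$. If $\gamma\lambda_{\min}(H)\leq10^{-4}$, Corollary~\ref{cor:env} therefore shows that the complexity is
\begin{align*}
\Theta\big(h((\gamma H)^{-1})\log(1/\epsilon)\big)\qquad\text{as }\epsilon\to0.
\end{align*}
By \eqref{eq:h}, $r$ arbitrarily small eigenvalues of $H$ add only $O(r)$ proximal evaluations per digit.

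As an example, suppose that the $k$th smallest eigenvalue of $\gamma H$ has order $(k/n)^{2/d}$, as for the Dirichlet Laplacian on a $d$-dimensional grid. The optimal cost per digit then has order $n^{1/(d+1)}$, while the square root of the condition number has order $n^{1/d}$.

\section{Indefinite Envelope Functions}
\label{sec:indef}

When $P$ has eigenvalues of both signs, the envelope is a saddle function. This happens for Douglas-Rachford splitting with larger steps. In this section, $P$ is symmetric with $\|P\|<1$, and $S_2=\nabla f_2$ is any nonexpansive gradient. Then $S_2S_1$ has a unique fixed-point $x^{\rm fix}$. Let
\begin{align*}
\cK=(\id+|P|)(\id-|P|)^{-1},\qquad\kappa=\|\cK\|,
\end{align*}
and let $\cK_+$ and $\cK_-$ be the restrictions of $\cK$ to the positive and negative spectral subspaces of $P$. The \emph{index of indefiniteness} is
\begin{align*}
w=\max\big(\{1\}\cup\{k\geq1:\lambda_k(\cK_+)\geq k\text{ and }\lambda_k(\cK_-)\geq k\}\big).
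\end{align*}

\begin{theorem}
Consider the task of finding $\hat x$ with $\|\hat x-x^{\rm fix}\|\leq\epsilon\|x^{\rm fix}\|$, given $P$, $q$, and $\epsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item A deterministic method does this with $C\,h(w\cK)\log(2\kappa/\epsilon)$ evaluations of $f_2$.
\item If $\kappa\geq10^4$ and $\epsilon\leq1/\kappa$, then every randomized method with success probability $3/4$ needs $c\,h(\cK)\log(1/\epsilon)-C$ local evaluations of $f_2$ in the worst case.
\end{enumerate}
\label{thm:indef}
\end{theorem}

By \eqref{eq:h}, $h(w\cK)\leq4\sqrt w\,h(\cK)$. So the bounds have the same order when $w$ is bounded, in particular when the spectrum of $P$ stays away from $-1$ or from $1$. We do not determine the complexity within this gap for large $w$.

To interpret (i), suppose that all but $r$ eigenvalues of $\cK_+$ are at most $\kappa_+$, and all but $s$ eigenvalues of $\cK_-$ are at most $\kappa_-$, where $\kappa_\pm\geq1$. Then $w\leq\min(r+\kappa_+,s+\kappa_-)$, and \eqref{eq:h} gives
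\begin{align*}
h(w\cK)\leq r+s+\sqrt{(r+\kappa_+)(s+\kappa_-)}.
\end{align*}
For $r=s=0$, this is the known rate for strongly convex-concave problems \cite{KG}. Part (i) allows outlying eigenvalues on both sides at once.

\subsection{A Two-Sided Method}

Replacing $S_2$ by $S_2(\cdot+q)$, we may assume that $q=0$. Replacing $P$ by $-P$ and $f_2$ by $-f_2(-\,\cdot)$ leaves $S_2S_1$ unchanged. We may therefore also assume that $\lambda_{w+1}(\cK_-)<w+1$ and that $P$ is not negative definite.

The function $\tfrac12f_2+\tfrac14\|\cdot\|^2$ is convex with a nonexpansive gradient. Its conjugate is therefore $g+\tfrac12\|\cdot\|^2$ for a proper closed convex $g$, and $S_2=2\prox_g-\id$. One evaluation of $f_2$ gives a proximal point and, by the Fenchel-Young equality, the value of $g$ there. Let $H=(\id-P)(\id+P)^{-1}$, and let $x^\star$ minimize $\varphi=g+\tfrac12\|\cdot\|_H^2$, with value $\varphi^\star$. From $-Hx^\star\in\partial g(x^\star)$, we get $x^{\rm fix}=(\id+H)x^\star$.

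Write $x=(x_1,x_2)$, where $x_2$ is the component in the negative spectral subspace of $P$, which may be trivial. Then $H=\diag(H_1,H_2^{-1})$ with $0\prec H_1,H_2\preceq\id$, and $\cK=\diag(H_1^{-1},H_2^{-1})$. Define
\begin{align*}
\phi_x(v)&=g(x)+\tfrac12\|x_1\|_{H_1}^2+\langle v,x_2\rangle-\tfrac12\|v\|_{H_2}^2,\\
\Phi_v(x)&=\phi_x(v)+\tfrac12\|x_2-H_2v\|^2.
\end{align*}
Since $\varphi(x)=\phi_x(v)+\tfrac12\|x_2-H_2v\|_{H_2^{-1}}^2$, we have $\max_v\phi_x(v)=\varphi(x)$ and $\Phi_v\leq\varphi$. The optimality condition gives $\phi_x(H_2^{-1}x_2^\star)\geq\varphi^\star$ for all $x$.

To \emph{evaluate at $(y,v)$} means to compute
\begin{align*}
x^+&=\prox_g\big((\id-H_1)y,\ (H_2-\id)v\big),\qquad a=y-x_1^+,\\
\pi(x_1)&=\Phi_v(x^+)+\tfrac12\|a\|^2+\langle a,x_1-y\rangle+\tfrac12\|x_1-y\|_{H_1}^2.
\end{align*}
The convex function $x\mapsto\Phi_v(x)-\tfrac12\|x_1-y\|_{H_1}^2$ has the subgradient $(a,0)$ at $x^+$. Since $H_1\preceq\id$, it follows that
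\begin{align}
\pi(x_1)\leq\Phi_v(x)\qquad\text{for all }x.
\label{eq:pi}
\end{align}

The lower model is the maximum of all functions $\pi$ found so far. It has minimizer $u$ and minimum $\underline\varphi\leq\varphi^\star$. The upper model is the minimum of all functions $\phi_{x^+}$ found so far. It has maximizer $u'$ and maximum $\overline\varphi\geq\varphi^\star$. The gap is $\overline\varphi-\underline\varphi$. By the minimax theorem and convexity of $\phi_x$ in $x$, we can compute a convex combination $\bar x$ of the points $x^+$ with $\varphi(\bar x)\leq\overline\varphi$.

Start by evaluating at $(0,0)$, and let $\Gamma_0$ be the gap; stop if it is zero. We run two localization schemes with common phases. In phase $j$, write $\Gamma=\Gamma_j$. The \emph{primal} scheme uses $c_j=u$ and $A_j=H_1/\Gamma$, and the \emph{dual} scheme uses $c_j=u'$ and $A_j=H_2/\Gamma$. These quantities, and the level $\zeta=\tfrac12(\underline\varphi+\overline\varphi)$, are fixed at the start of the phase. The phase ends as soon as the gap is at most $\tfrac34\Gamma$, without any further move or cut.

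A phase is divided into rounds. At the start of a round, let $v$ be the dual center, $x_1=\bar x_1$, and $U=\overline\varphi$. Then repeat the following steps, where only moves and primal cuts change $\theta$.
\begin{enumerate}
\item Let $z$ be the primal center and $y=x_1+\theta(z-x_1)$. Evaluate at $(y,v)$, update the models, and let $\delta=U-\Phi_v(x^+)$.
\item If $\Phi_v(x^+)\leq\zeta$, make a dual cut with normal $a'=H_2v-x_2^+$ and start a new round.
\item Otherwise, if $\delta\geq\theta\Gamma/8$, make a move: set $x_1:=x_1^+$ and $U:=\Phi_v(x^+)$.
\item Otherwise, make a primal cut with normal $a$.
\end{enumerate}
The output is $\hat x=(\id+H)\bar x$.

\begin{proof}[Proof of Theorem~\ref{thm:indef}]
(i) Consider a finite part of the run with phases $0,\ldots,J$. Let phase $j$ have $T_j$ primal and $W_j$ dual cuts, with totals $T$ and $W$. Let $u_j$ and $u_j'$ be the values of $u$ and $u'$ at the last cut of either kind in phase $j$, or at its start if there is none. We verify Assumption~\ref{ass:loc} for both schemes with $L=\id$. Part (i) follows from strong convexity and concavity of the models, as before.

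Fix a phase $i$. Until it ends,
\begin{align}
\underline\varphi+\tfrac\Gamma4\leq\zeta\leq\overline\varphi-\tfrac\Gamma4,\qquad|\varphi^\star-\zeta|\leq\tfrac\Gamma2,\qquad\zeta<U\leq\zeta+\tfrac\Gamma2.
\label{eq:level}
\end{align}
At a dual cut, $a'=-\nabla\phi_{x^+}(v)$, so concavity gives
\begin{align*}
\langle a',v-u_j'\rangle\geq\phi_{x^+}(u_j')-\zeta+\tfrac12\|a'\|^2.
\end{align*}
By \eqref{eq:level}, $\phi_{x^+}(u_i')\geq\zeta+\Gamma/4$, and $\phi_{x^+}(u_j')\geq\varphi^\star\geq\zeta-\Gamma/2$ for $j>i$. So $m=\Gamma/4+\tfrac12\|a'\|^2$ is a margin, and $\|a'\|/m\leq\sqrt{2/\Gamma}$. Round trips from the origin give $\ell_i\leq CW_i/\sqrt{\Gamma_i}$ for the dual scheme.

During a round, there is always an $x_2$ with $\Phi_v(x_1,x_2)\leq U$. At a primal cut, let $l$ be the tangent to $\pi$ at $y$, and let $D=\tfrac12\|a\|^2$. Then $l(x_1)\leq U$ by \eqref{eq:pi}, and $l(y)=U-\delta+D$. Hence
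\begin{align*}
l(z)\geq U+(D-\delta)/\theta\geq\zeta-\Gamma/8+D/\theta.
\end{align*}
By \eqref{eq:level}, $l(u_i)\leq\zeta-\Gamma/4$, and $l(u_j)\leq\zeta+\Gamma/2$ for $j>i$. So $m=\Gamma/8+D/\theta$ is a margin, and $\|a\|/m\leq2\sqrt{\theta/\Gamma}$. The value $U$ falls by at most $\Gamma/2$ in each round, so $\sum_{\rm moves}\theta\leq4(W_i+1)$. Lemma~\ref{lem:theta} gives $\ell_i\leq C\sqrt{T_i(W_i+1)/\Gamma_i}$ for the primal scheme. It also shows that the run has at most $C(T+W+J+1)$ evaluations.

Let $\bar J=J+1+\log\kappa$. Apply Proposition~\ref{prp:loc} to the dual scheme with $\tau_j=(w+1)\Gamma_j$, so that $r_j\leq w$. With H\"older's inequality as before,
\begin{align*}
W\leq Cw\bar J+C(w\bar J)^{1/3}W^{2/3},\qquad\text{and hence}\qquad W\leq Cw\bar J.
\end{align*}
Let $\bar h=h(w\cK)$, and note that $\bar h\geq w$. Apply Proposition~\ref{prp:loc} to the primal scheme with $\tau_j=(\bar h+1)^2\Gamma_j/w$, so that $r_j\leq\bar h$. This gives
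\begin{align*}
T\leq C\bar h\bar J+C\Big(\frac{\bar h^2}{w}\,T\,(W+J+1)(J+1)\Big)^{1/3}\leq C\bar h\bar J+C(\bar h\bar J)^{2/3}T^{1/3}.
\end{align*}
Thus phase $J$ ends within $C\bar h\bar J$ evaluations.

The first evaluation has $\|x^+\|=\tfrac12\|S_2S_10\|\leq\|x^{\rm fix}\|$, and
\begin{align*}
\Gamma_0=\tfrac12\|x^+\|_{\cK-\id}^2\leq\tfrac\kappa2\|x^{\rm fix}\|^2.
\end{align*}
Since $(\id+H)^2\preceq4\kappa H$, the output after phase $J$ satisfies
\begin{align*}
\|\hat x-x^{\rm fix}\|^2\leq8\kappa(\varphi(\bar x)-\varphi^\star)\leq4\kappa^2(\tfrac34)^{J+1}\|x^{\rm fix}\|^2.
\end{align*}
So $C\log(2\kappa/\epsilon)$ phases suffice.

(ii) Again let $q=0$. If $h(\cK)>100$, then $\cK_+$ or $\cK_-$ has at least $h(\cK)/2$ eigenvalues that are at least $h(\cK)^2$, and we choose that side. Otherwise, we choose a side with the eigenvalue $\kappa$. By the sign symmetry above, we may assume that it is the positive side. Let $\cK'$ be the part of $\cK_+$ with eigenvalues at least $10^4$. Then $h(\cK')\geq h(\cK)/100$.

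Consider functions $f_2$ that depend only on the corresponding subspace, which then contains $x^{\rm fix}$. On this subspace, $M=P-P^2$ and $L=P+P^2$ satisfy $\id\preceq L\preceq2\id$, $M^{-1}L=\cK'$, and the hypothesis of Theorem~\ref{thm:lower}. Take $R=1$. The projection of a correct output onto the subspace is an $\epsilon^2$-minimizer of the envelope there. For $t\leq1/\kappa$, we have $\lambda_k(B(t))\geq\lambda_k(\cK')$. So, at accuracy $\epsilon^2$,
\begin{align*}
\cN\geq h(\cK')\log\frac{1}{\kappa\epsilon^2}\geq h(\cK')\log\frac1\epsilon,
\end{align*}
and Corollary~\ref{cor:env} gives the claim.
\end{proof}

\section{Conclusions}

For a known positive definite $P$, the two matrix bounds of \cite{GF} describe the class of envelope functions exactly. Outside the well-conditioned regime, they determine its oracle complexity through \eqref{eq:N}, and neither randomization nor higher-order local information improves this by more than a constant factor. For indefinite $P$ with $\|P\|<1$, we have determined the complexity of ill-conditioned problems at high accuracy up to a factor $O(\sqrt w)$. We have not addressed how to make the iterations arithmetically cheap.

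\appendix

\section{Proof of Proposition~\ref{prp:loc}}
\label{app:loc}

Let $K_j$ be the polyhedron after the cuts of phase $j$, and let $K_j^+$ be the polyhedron after their right-hand sides have been raised. A cut intersects $\hat K$ with the halfspace $\{(\xi,s):\langle a,\xi-sz\rangle\leq0\}$, whose boundary contains the barycenter. By (G1), each cut in phase $j$ multiplies $\nu_j(\hat K)$ by at most $1-1/e$. Let $E_j=1+r_j+\sum_{i\leq j}(\tau_j\ell_i^2)^{1/3}$. It suffices to prove
\begin{align}
\nu_j(\hat K_j)&\geq e^{-CE_j}\,\nu_{j+1}(\hat K_j^+)\qquad\text{for }j<J,\label{eq:transfer}\\
\nu_J(\hat K_J)&\geq\exp\Big(-CE_J-\tfrac12\sum_k\log_+\frac{\lambda_k(A_J^{-1}L)}{\tau_J}\Big).\label{eq:final}
\end{align}

Fix $j$, and make the change of variables $x\mapsto A_j^{1/2}(x-u_j)$. We may then assume that $u_j=0$ and $A_j=\id$. Margins and lengths are unchanged, and the new $L$ has the eigenvalues of $A_j^{-1}L$. Let $\Pi$ be the orthogonal projection onto the span of the $r_j$ eigenvectors of $L$ with eigenvalues above $\tau_j$. By Assumption~\ref{ass:loc}(ii), every inequality that defines $K_j$ has the form $\langle a,x\rangle\leq b$ with $b\geq m$. Therefore
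\begin{align*}
\{(\xi,s):s>0,\ \langle a/m,\xi\rangle\leq s\text{ for all cuts in phases }0,\ldots,j\}\subseteq\hat K_j.
\end{align*}
Since $b+\Gamma_j\leq9b$ for the cuts of phase $j$, we also have $K_j^+\subseteq9K_j$.

\emph{A probability estimate.} Let $Y=(\xi,s)$ be a nondegenerate centered Gaussian on a subspace that contains $(0,1)$, with density proportional to $\exp(-\tfrac12\mathcal P)$ for a quadratic form $\mathcal P$. Suppose that, on this subspace,
\begin{align}
\mathcal P(\xi,s)\geq c\,(\|\xi\|_L^2/\tau_j+s^2),\qquad\mathcal P(0,1)\leq C.
\label{eq:prec}
\end{align}
We claim that $\prob(Y\in\hat K_j)\geq e^{-CE_j}$. Let $\Lambda=\sum_{i\leq j}\ell_i$ and $\sigma=1+(\tau_j\Lambda^2)^{1/6}$. Let $E$ be the symmetric set on which $|s|\leq\sigma$ and $|\langle a/m,\xi\rangle|\leq\sigma$ for all cuts in phases $0,\ldots,j$. Then $(0,2\sigma)+E\subseteq\hat K_j$. By \eqref{eq:prec}, $s$ has variance at most $C$, and $\langle d,\xi\rangle$ has variance at most $C\tau_j\|d\|_{L^{-1}}^2$ for every $d$. Concatenate the curves in Assumption~\ref{ass:loc}(iii), regarded as curves in $\reals^n\times\{0\}$, and append the segment from the origin to $(0,1)$. Lemma~\ref{lem:curve} and (G3) give
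\begin{align*}
-\log\prob(Y\in\hat K_j)\leq C\sigma^2+C(1+\sqrt{\tau_j}\Lambda)/\sigma\leq C\big(1+(\tau_j\Lambda^2)^{1/3}\big)\leq CE_j.
\end{align*}

\emph{Proof of \eqref{eq:transfer}.} Let $\Sigma$ be the covariance of $\nu_j$. Let $X=(\xi/9,s)$ with $(\xi,s)\sim\nu_{j+1}$, and let $\Sigma'$ be its covariance. Then $\prob(X\in\hat K_j)\geq\nu_{j+1}(\hat K_j^+)$. By Assumption~\ref{ass:loc}(i), the eigenvalues of $\Sigma$ and $\Sigma'$ lie between two positive absolute constants. For a small absolute $\eta>0$, the same holds for $\Sigma''=\Sigma-\eta\Sigma'$.

Let $Y$ be independent of $X$, with law $N(0,\Sigma'')$ conditioned on $\Pi\xi=0$. Its form $\mathcal P$ is the restriction of $\|\cdot\|^2_{(\Sigma'')^{-1}}$ to this subspace, so \eqref{eq:prec} holds. The conditioning lowers the covariance by a positive semidefinite matrix of rank $r_j$. Hence the covariance $\tilde\Sigma$ of $\sqrt\eta X+Y$ satisfies $c\,\Sigma\preceq\tilde\Sigma\preceq\Sigma$, and $\Sigma-\tilde\Sigma$ has rank $r_j$. It follows that $\det\tilde\Sigma/\det\Sigma\geq e^{-Cr_j}$. Since $\hat K_j$ is a convex cone, (G4) gives
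\begin{align*}
\nu_j(\hat K_j)\geq e^{-Cr_j}\,\prob(\sqrt\eta X+Y\in\hat K_j)\geq e^{-Cr_j}\,\prob(X\in\hat K_j)\,\prob(Y\in\hat K_j),
\end{align*}
which proves \eqref{eq:transfer}.

\emph{Proof of \eqref{eq:final}.} Let $j=J$. The covariance $\Sigma$ of $\nu_J$ is bounded as above. Let $Y\sim N(0,\tilde\Sigma)$, where now $\tilde\Sigma^{-1}=\Sigma^{-1}+\diag(\Pi L/\tau_J,0)$. Then \eqref{eq:prec} holds, $\tilde\Sigma\preceq\Sigma$, and
\begin{align*}
\det\Sigma/\det\tilde\Sigma\leq\prod_{k\leq r_J}\big(C\lambda_k(L)/\tau_J\big).
\end{align*}
The probability estimate and (G4) give \eqref{eq:final}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Choose an orthonormal basis in which $M=\diag(M_i)$ and $L=\diag(L_i)$, and multiply coordinate $i$ by $\sqrt{L_i}$. In the new coordinates, the curvature bounds are $\diag(M_i/L_i)$ and $\id$, and a minimizer must satisfy $\sum_ix_i^2/L_i\leq R^2$. The matrix $B(t)$ keeps its original meaning.

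\subsection{The Scales}

Let $\eta=10^{-3}$, and fix a perfect square $b\geq4\eta^{-4}$. Let $J$ be the number of integers $k\geq0$ with $h(10^{-4}B(\epsilon b^{3k}))\geq1$. For $j=1,\ldots,J$, define
\begin{align*}
t_j=\epsilon b^{3(J-j)},\qquad\Delta_j=2\epsilon b^{2(J-j)},\qquad n_j=h(10^{-4}B(t_j))\geq1,
\end{align*}
and $G_j=\sqrt{\Delta_j/n_j}$, $\rho_j=n_jG_j$. Note that $G_j\rho_j=\Delta_j$. Let $I_j$ index the $n_j$ largest diagonal entries of $B(t_j)$. Then
\begin{align}
2L_i\geq10^4n_j^2\,(M_i+t_jR^{-2})\qquad\text{for }i\in I_j.
\label{eq:Ij}
\end{align}
By \eqref{eq:h} and \eqref{eq:mono}, $n_j\leq n_{j+1}\leq2b^{3/2}n_j$. Therefore
\begin{align}
G_{j+1}\leq\eta G_j,\qquad\rho_{j+1}\leq\eta\rho_j.
\label{eq:decay}
\end{align}

Let $\cN'=\int_\epsilon^\infty h(10^{-4}B(t))\,dt/t$. By monotonicity, $\cN'\leq3(\log b)\sum_jn_j$. The hypothesis on $e$ implies that $h(10^{-4}B(t))\geq1$ for $t\leq10^{-4}\|L\|R^2$. By \eqref{eq:h}, $h(B(t))\leq100(h(10^{-4}B(t))+1)$, and $h(B(t))$ vanishes for $t>2\|L\|R^2$. Hence
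\begin{align}
\cN\leq200\,\cN'+C\leq C\sum_jn_j+C.
\label{eq:sumn}
\end{align}
We may assume that $J\geq1$. It remains to show that $N+1\geq c\sum_jn_j$.

\subsection{The Random Function}

Each coordinate outside $\bigcup_jI_j$ contributes the known term $\tfrac12(M_i/L_i)x_i^2$ and is ignored below. On the other coordinates, let $Q=\diag(M_i/(L_i-M_i))$. By \eqref{eq:Ij}, $Q_{ii}\leq2\eta/n_j^2$ for $i\in I_j$.

For each $j$ and each $i\in I_j$, draw $(\sigma_{ji},\omega_{ji})$ independently and uniformly from $\{\pm1\}\times\{1,\ldots,n_j\}$. We call these pairs the \emph{data of scale $j$}. Let $v_j=-6\rho_j\sum_{i\in I_j}\sigma_{ji}e_i$, where the $e_i$ are the coordinate vectors. Starting from $\psi_{J+1}=0$, define $\psi_j=\max(a_j,W_j,d_j)$ for $j=J,\ldots,1$, where
\begin{align*}
a_j(x)&=\max_{i\in I_j}\big(G_j\sigma_{ji}x_i-\omega_{ji}G_j^2\big),\\
W_j(x)&=2G_j\|x\|_\infty-20\Delta_j,\\
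d_j(x)&=\psi_{j+1}(x-v_j)+\tfrac12\|x-v_j\|_Q^2-\tfrac12\|x\|_Q^2-4\Delta_j.
\end{align*}
These functions are convex. Let $\Psi_j=\psi_j+\tfrac12\|\cdot\|_Q^2$, and let $F_j$ be its Moreau envelope. With $y=(\id+Q)^{-1}x$,
\begin{align*}
F_j(x)&=\min_p\big\{\Psi_j(p)+\tfrac12\|p-x\|^2\big\}\\
&=\tfrac12\|x\|_{Q(\id+Q)^{-1}}^2+\min_p\big\{\psi_j(p)+\tfrac12\|p-y\|_{\id+Q}^2\big\}.
\end{align*}
Since $Q(\id+Q)^{-1}=\diag(M_i/L_i)$, the function $f=F_1$ has the required curvature bounds.

We show by backward induction that $\psi_j$ is $2G_j$-Lipschitz in $\|\cdot\|_\infty$ and that $|\psi_j(0)|\leq\Delta_j$. We have $\|Qv_j\|_1\leq12\eta G_j$ and $\tfrac12\|v_j\|_Q^2\leq36\eta\Delta_j$. By the induction hypothesis and \eqref{eq:decay}, $d_j$ is $14\eta G_j$-Lipschitz and $|d_j(v_j)+4\Delta_j|\leq37\eta\Delta_j$. Hence $|d_j(x)+4\Delta_j|\leq121\eta\Delta_j+14\eta G_j\|x\|_\infty$. This implies:
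\begin{enumerate}[(a)]
\item If $\|x\|_\infty\leq20\rho_j$, then $-5\Delta_j<d_j(x)<-3\Delta_j$.
\item If $\|x\|_\infty>20\rho_j$, then $W_j(x)>G_j\|x\|_\infty\geq\max(a_j(x),d_j(x))$.
\item If $\|x-v_j\|_\infty\leq\rho_j$, then $a_j(x)$ and $W_j(x)$ are at most $-5\Delta_j$, and consequently $\Psi_j(x)=\Psi_{j+1}(x-v_j)-4\Delta_j$.
\end{enumerate}
In particular, $\psi_j(0)=a_j(0)\in[-\Delta_j,0]$, which completes the induction.

We have $\Psi_j\geq\Psi_{j+1}(\cdot-v_j)-4\Delta_j$ everywhere, and $\|\sum_{k>j}v_k\|_\infty\leq\rho_j$. By (c), $\Psi_j$ and $F_j$ are minimized at $\sum_{k\geq j}v_k$, with value $F_j^\star=-4\sum_{k\geq j}\Delta_k$. By \eqref{eq:Ij}, the norm of the minimizer of $f$ in the original coordinates is at most
\begin{align*}
\sum_j6\rho_j\Big(\sum_{i\in I_j}L_i^{-1}\Big)^{1/2}\leq\frac{12R}{100}\sum_jb^{-(J-j)/2}\leq R.
\end{align*}
Thus $f\in\cF(M,L,R)$ for all values of the data. Writing $x^{(j)}=x-\sum_{k<j}v_k$, we also get
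\begin{align}
f(x)-f^\star\geq F_j(x^{(j)})-F_j^\star.
\label{eq:gapj}
\end{align}

\subsection{What an Evaluation Reveals}

We use the following observation. If two finite convex functions agree near the proximal point of $x$ for one of them, then their Moreau envelopes agree near $x$. This holds since proximal operators are continuous and local minimizers of convex functions are global.

\begin{lemma}
For $j<J$, the germ of $F_j$ at $x$ is determined by the data of scale $j$ and the germ of $F_{j+1}$ at $x-v_j$.
\label{lem:next}
\end{lemma}
\begin{proof}
Let $\tilde\Psi$ be obtained from $\Psi_j$ by replacing $\psi_{j+1}$ with $W_{j+1}$. It is determined by the data of scale $j$. By (b), it agrees with $\Psi_j$ outside the cube $\{p:\|p-v_j\|_\infty\leq20\rho_{j+1}\}$. If $\prox_{\tilde\Psi}(x)$ is outside this cube, then $F_j$ equals the Moreau envelope of $\tilde\Psi$ near $x$. Otherwise, $\prox_{\Psi_j}(x)$ is also in the cube, and (c) shows that $F_j=F_{j+1}(\cdot-v_j)-4\Delta_j$ near $x$.
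\end{proof}

We say that $x$ \emph{passes scale $j$} if $a_j(y)<-\Delta_j$, where $y=(\id+Q)^{-1}x$. The \emph{list} at $x$ consists of the triples $(i,\sigma_{ji},\omega_{ji})$ whose affine piece in $a_j$ has value at least $a_j(y)-4G_j^2$ at $y$.

\begin{lemma}
If $x$ does not pass scale $j$, then $F_j(x)-F_j^\star\geq\Delta_j$, and the germ of $F_j$ at $x$ is determined by the list at $x$.
\label{lem:list}
\end{lemma}
\begin{proof}
The point $p=\prox_{\Psi_j}(x)$ satisfies $(\id+Q)(y-p)\in\partial\psi_j(p)$, so $\|p-y\|_\infty\leq2G_j$. Each piece of $a_j$ thus changes by at most $2G_j^2\leq2\Delta_j$ between $y$ and $p$. Hence $F_j(x)\geq a_j(p)\geq-3\Delta_j$, which gives the first claim. The pieces outside the list are strictly below $a_j$ at $p$. By (a) and (b), $d_j(p)<\psi_j(p)$. So, near $p$, the function $\psi_j$ is the maximum of $W_j$ and the listed pieces.
\end{proof}

\begin{lemma}
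Suppose that points are chosen adaptively, and that the only information received about the data of scale $j$ is the list at each point. Let $N_j=\max(1,\lfloor n_j/48\rfloor)$. With probability at least $\tfrac12$, none of the first $N_j$ points passes scale $j$.
\label{lem:game}
\end{lemma}
\begin{proof}
We drop the index $j$. Passing requires $\sigma_iy_i<0$ for all $i\in I$. This settles the case $N_j=1$.

In general, call the $2n$ triples $(i,\sigma,\omega)$ the \emph{cells} of coordinate $i$. Exactly one of them is true. At a given point, a cell has the value $\sigma y_i/G-\omega$. We generate the list by going through all cells in order of decreasing value, and stop when the value is more than $4$ below that of the first true cell met. A cell is \emph{probed}, that is, tested for being true, if it has not been probed before and its coordinate is still open. A coordinate is \emph{closed}, and its true cell is revealed, after a successful probe or after $n$ unsuccessful ones. This state is kept from one point to the next. A true cell that is revealed on closing has not been gone past at the current point, so the procedure finds the list.

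Given the past, each probe succeeds with probability between $1/(2n)$ and $1/n$. At each point, the expected number of probes until the first true cell is met is therefore at most $2n$. At most $10n$ probes follow, since an interval of length $4$ contains the values of at most five cells per coordinate and sign. After $k$ points, the expected number of probes is at most $12nk$. The expected number of closed coordinates is then at most $12k+12k$, counting the two ways to close.

If a point passes, all true cells have value below $-n$. Each coordinate has $n$ cells of value at least $-n$, so all coordinates are closed by then. By Markov's inequality, this happens within $k$ points with probability at most $24k/n$.
\end{proof}

\subsection{Completing the Proof}

Treat the output as one more query. We follow the method through stages, starting at stage $1$. At stage $j$, a query $x$ is examined as follows. If $x^{(j)}$ does not pass scale $j$, the method is given the list at $x^{(j)}$. If it passes, the method is given all data of scale $j$, stage $j+1$ begins, and the same query is examined there. By Lemmas~\ref{lem:next} and~\ref{lem:list}, this information determines all local evaluations of $f$.

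The history at the start of stage $j$ depends only on the data of the earlier scales and on the randomness of the method. Let $\chi_j$ be the indicator that none of the first $N_j$ queries examined at stage $j$ passes, with $\chi_j=1$ if the stage is never reached. By Lemma~\ref{lem:game}, $X=\sum_jN_j\chi_j$ has mean at least $\tfrac12\sum_jN_j$. Since $X\leq\sum_jN_j$, we get $X\geq\tfrac14\sum_jN_j$ with probability at least $\tfrac13$.

Suppose that the output is an $\epsilon$-minimizer. Since $\Delta_j>\epsilon$, Lemma~\ref{lem:list} and \eqref{eq:gapj} show that all stages are completed. A query fails to pass at no more than one stage, so $N+1\geq X$. Because $\tfrac34+\tfrac13>1$, both events occur together with positive probability. Hence $N+1\geq\tfrac14\sum_jN_j\geq\tfrac1{384}\sum_jn_j$, and \eqref{eq:sumn} gives the theorem.\qed

\section{A Technical Lemma}

The following small ball estimate is a standard consequence of chaining and (G2); see \cite{LS} for the technique.

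\begin{lemma}
Let $Y$ be a centered Gaussian vector. Let $\mathcal C$ be a polygonal curve that starts at $0$ and has length $\ell$ in the seminorm $d\mapsto(\mathbb E\langle d,Y\rangle^2)^{1/2}$. Then, for all $\sigma>0$,
\begin{align*}
\prob\big(|\langle d,Y\rangle|\leq\sigma\text{ for all $d$ in the convex hull of }\mathcal C\big)\geq e^{-C\ell/\sigma}.
\end{align*}
\label{lem:curve}
\end{lemma}
\begin{proof}
By scaling, let $\sigma=1$. Parametrizing by arc length gives a continuous Gaussian process $X_t$ on $[0,\ell]$ with $X_0=0$ and $\mathbb E(X_t-X_{t'})^2\leq|t-t'|^2$. For each $p\in\mathbb Z$, there are at most $\ell2^{-p}$ increments $X_{i2^p}-X_{(i-1)2^p}$ within $[0,\ell]$, each with standard deviation at most $2^p$. For dyadic $t$, the variable $X_t$ is a sum of such increments with at most one for each $p$. The numbers $\epsilon_p=2^{-|p|/4}/12$ sum to less than one. So $\sup_t|X_t|\leq1$ if, for every $p$, all increments of level $p$ are at most $\epsilon_p$ in absolute value.

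A standard normal variable $Z$ satisfies $-\log\prob(|Z|\leq x)\leq C\min(x^{-2},x^{-1/2})$ for all $x>0$. By (G2), applied to finite subfamilies, the negative logarithm of the required probability is at most
\begin{align*}
C\ell\sum_{p\leq0}2^{-p}(\epsilon_p2^{-p})^{-2}+C\ell\sum_{p>0}2^{-p}(\epsilon_p2^{-p})^{-1/2}\leq C\ell\Big(\sum_{p\leq0}2^{p/2}+\sum_{p>0}2^{-3p/8}\Big),
\end{align*}
and both series converge.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AO} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.

\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48, 1986.

\bibitem{BGP} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory}, 63, 2017.

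\bibitem{BL} S.~Bubeck and Y.~T. Lee. Black-box optimization with a politician. In \emph{ICML}, 2016.

\bibitem{DR} N.~Doikov and A.~Rodomanov. Polynomial preconditioning for gradient methods. In \emph{ICML}, 2023.

\bibitem{FG} I.~Fomin and A.~V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

\bibitem{GF} P.~Giselsson and M.~F\"alt. Envelope functions: Unifications and further properties. arXiv:1606.01327, 2016.

\bibitem{GAG} E.~Gladin, M.~Alkousa, and A.~Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584, 2021.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.

\bibitem{KG} D.~Kovalev and A.~Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. In \emph{NeurIPS}, 2022.

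\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.

\bibitem{LS} W.~V. Li and Q.-M. Shao. Gaussian processes: Inequalities, small ball probabilities and applications. In \emph{Handbook of Statistics}, volume~19, 2001.

\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

\bibitem{Loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.

\bibitem{MBGM} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

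\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{AllDim} Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

\bibitem{DRE} P.~Patrinos, L.~Stella, and A.~Bemporad. Douglas-Rachford splitting: Complexity estimates and accelerated variants. In \emph{IEEE CDC}, 2014.

\bibitem{FBE} P.~Patrinos, L.~Stella, and A.~Bemporad. Forward-backward truncated Newton methods for convex composite optimization. arXiv:1402.6655, 2014.

\bibitem{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.

\end{thebibliography}

\end{document}
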